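# Optimal Trade-offs Between Collisions, Sample Complexity and Regret in Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $N$ ranked players who must occupy the best $N$ of $K\ge 2N$ channels, can influence each other only by colliding, and may incur at most $C$ collisions in total. For every $C$, we determine the optimal sample complexity and the optimal number of lost transmission slots up to logarithmic factors. Let $\lambda=1+N/(C+\sqrt N)$. When a lower bound on the gap is known, these quantities exceed their centralized values by factors $\lambda^2$ and $\lambda$, and one algorithm attains both. Thus the first $\sqrt N$ collisions give essentially no gain, after which the speed-up grows quadratically. For a fixed gap, the regret without collisions is about $\sqrt N$ times the centralized regret, rather than $N$ times. When the gap is unknown, the trade-off disappears: a policy that settles on fixed channels with at most $N/20$ collisions pays the full factor $N$ in both quantities.**

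***Index Terms*—Multi-player bandits, Collision budget, Sample complexity, Lower bounds**

## I. Introduction

Suppose that $N$ users share $K$ channels of unknown quality and have no control channel. They want to end up on the $N$ best channels, one user on each. Deliberate collisions are their only way to exchange information, and each collision wastes energy.

Verma, Hanawal and Vaze [1] asked how quickly the users can reach an optimal allocation with few collisions. In their algorithm DLC, a leader learns the best channels and signals an assignment to everyone else. Let $\Delta$ be the gap between the $N$th and $(N+1)$th means. Once the users are ranked, DLC takes about $K/\Delta^2$ rounds, with regret about $NK/\Delta^2$ and $O(N\log K)$ collisions. A central controller would be $N$ times faster.

We determine what can be achieved with each collision budget. Call a slot *lost* if its user is not alone on one of the best channels. Up to logarithmic factors, the optimal worst-case costs are as follows.

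| Gap | Collision budget | Rounds | Lost slots |
|---|---|---|---|
| known | $C\le\sqrt N$ | $K/\Delta^2$ | $\sqrt N K/\Delta^2$ |
| known | $\sqrt N\le C\le N$ | $NK/(C^2\Delta^2)$ | $NK/(C\Delta^2)$ |
| unknown | $C\le N/20$ | $K/\Delta^2$ | $NK/\Delta^2$ |
| either | $C\ge N\cdot\mathrm{polylog}$ | $K/(N\Delta^2)$ | $K/\Delta^2$ |

The contributions are:

- An algorithm, Hierarchical Learning and Settling (HLS), that attains both known-gap bounds for every budget (Theorem 1). Most users find their final channel after examining few channels and receiving no message.
- Matching lower bounds for all policies (Theorem 2). They also give a regret lower bound of order $\sqrt N K/(\Delta\log N)$ for bandits with no communication (Corollary 2).
- The optimal costs when the gap is unknown (Theorems 3 and 4). The guarantees of DLC can be met, up to logarithms, with no collisions. Improving them requires $\Omega(N)$ collisions.

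### A. Related Work: Multi-player Multi-armed Bandits

Decentralization was once believed to multiply regret by $N$ [3], [4]. SIC-MMAB [5] removed this factor by sending bits through collisions, and DPE1 [6] attains the centralized asymptotic regret; see the survey [7]. In these algorithms every player takes part in collisions. Musical Chairs [2], which assumes a known gap, and the first algorithm of [8] exchange no statistics. Their regret bounds are at least of order $NK/\Delta^2$.

Collision-free policies with ranks and shared randomness appear in [9], [10]. Liu and Sellke [10] find the optimal dependence on the gap up to polynomial factors in $K$. For a known gap their upper bound is of order $NK^6/\Delta$ up to logarithms, and their lower bound does not grow with $N$ or $K$.

Collaborative pure exploration studies time against rounds of communication [11]–[13] or transmitted bits [14]. There the whole top set must be output, whereas here a player needs only her own arm. Moreover, a bound on bits does not bound collisions, because timing and silence carry information.

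The closest techniques are those of Karpov, Zhang and Zhou [13]. They partition arms randomly with a square-root safety margin, and their hard instances have middle arms whose status depends on a count. We use both ideas. Lower bounds for adaptively estimating such counts appear in [13], [15]; we need one that controls rare events and charges only suboptimal pulls.

We also borrow the random-preference assignment and its harmonic-sum analysis from [16, Sec. 2.1], dyadic matching as in [17], and scheduling by public random labels in the spirit of [18].

*Organization of the paper:* Section II defines the model. Section III presents HLS, Section IV proves its optimality, and Section V treats an unknown gap. Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Setup

There are $N\ge2$ players and $K\ge2N$ arms. Arm $k$ gives independent rewards in $[0,1]$ with mean $\mu_k$. In each round, each player plays an arm or idles. A player alone on an arm receives and observes a reward. Players who share an arm receive nothing and observe only that they collided. Each of them counts as one collision. Idle players observe nothing.

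Players know $N$ and have distinct ranks in $[N]$, as they do after the first two phases of DLC. The cost of that initialization is not counted. As in [9], [10], they share a random string that is independent of the instance.

Let $S$ be the set of the $N$ best arms, called *top* arms. For $\Delta\in(0,1/4]$, let $\mathcal I_\Delta$ be the instances in which every top arm exceeds every other arm by at least $\Delta$. A pair (player, round) is a *lost slot* unless the player is alone on a top arm. The regret $\mathcal R$ is the sum over rounds of $\sum_{k\in S}\mu_k$ minus the means of the arms played without collision. On $\mathcal I_\Delta$, a run with $w$ lost slots satisfies
$$\Delta w\le\mathcal R\le w.\tag{1}$$

**Definition 1.** *A run is successful if each player stays on her own top arm from round $T+1$ on, at most $W$ slots are lost, and at most $C$ collisions occur. A policy is $(T,W,C,\delta)$-efficient on an instance if its run is successful with probability at least $1-\delta$.*

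An efficient policy remains efficient when $W$ is replaced by $NT$. Throughout, $\delta\le1/2$ and
$$\lambda=1+\frac{N}{C+\sqrt N},\qquad L=\left\lceil\ln\frac{4K^3}{\delta\Delta}\right\rceil .$$
The notation $\tilde O$ hides absolute constants and fixed powers of $L$. The letter $c$ denotes positive absolute constants.

We generate rewards from *tapes*. Each player has an independent i.i.d. sequence for each arm, and she reads its next entry whenever she is alone on that arm.

## III. An Algorithm for Every Collision Budget

A random group of $m$ players and $mK/N$ arms contains about $m\pm\sqrt m$ top arms. Its players cannot tell exactly which arms these are. We use a matching rule under which this uncertainty affects only about $\sqrt m$ of them. The others settle, while those affected examine a group twice as large.

### A. HLS Algorithm

Let $\bar h=\lceil\log_2N\rceil$. The algorithm has a depth $h\in\{0,\dots,\bar h\}$, chosen below from $C$.

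> **HLS: Hierarchical Learning and Settling**
>
> 1. Read a matching rule from the shared string. All players are active.
> 2. For $\ell=0,\dots,h$, each active player estimates the arms of her level-$\ell$ block. If all plausible top sets give her the same arm, and she is not a leader, she settles on it.
> 3. If $h<\bar h$, the leaders assign arms to the remaining players.

**1) Matching rule.** The level-$\ell$ *blocks* are the nonempty sets $\{j2^\ell+1,\dots,(j+1)2^\ell\}\cap[N]$. Each arm gets an independent uniform *home* in $[N]$. Let $A(B)$ be the arms with home in $B$. For each level, each player gets an independent uniform preference order on the arms.

Given a set $X$ of arms, process the levels $0,1,\dots$ in order. In each block $B$, the unmatched players take turns by rank. Each takes her favorite unmatched arm of $X\cap A(B)$, if there is one. Let $f_\ell^X(i)$ be the arm of player $i$ after level $\ell$, if she has one. It depends only on $X\cap A(B)$, where $B$ is her level-$\ell$ block.

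A nonempty family of sets *determines* $i$ if $f^X_\ell(i)$ exists and is the same for all $X$ in the family.

**2) Local learning.** Put $g_\ell=\lceil2L2^{\ell/2}\rceil$ for $\ell<\bar h$, and $g_{\bar h}=0$. Also put
$$q_\ell=g_\ell+\lceil4g_\ell(\ell+1)(1+\ln K)\rceil+L+1,\qquad n_0=\lceil128L/\Delta^2\rceil .$$
For a level-$\ell$ block $B$, a vector $v$ and $\gamma>0$, let $\mathcal X_B(v,\gamma)$ consist of the sets $X\subseteq A(B)$ such that
$$\big||X|-|B|\big|\le g_\ell\quad\text{and}\quad v_a-v_b\ge\gamma\ \text{ for all }a\in X,\ b\in A(B)\setminus X.$$

If $h<\bar h$, the first player of each level-$h$ block is a *leader*. Otherwise there are no leaders.

In stage $\ell$, each active $i\in B$ computes empirical means $v^i$ from $n_0$ fresh samples of each arm of $A(B)$. She settles if $\mathcal X_B(v^i,3\Delta/4)$ determines her and she is not a leader. Otherwise she stays active and stores a list $\Gamma_i$. The list contains the players of $B$ not determined by $\mathcal X_B(v^i,\Delta/2)$, together with the leader in $B$, if any.

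The samples are scheduled as follows. In stage 0, players cycle through their home arms for $n_0\max_i|A(\{i\})|$ rounds. Stage $\ell\ge1$ has two halves, one for each level-$(\ell-1)$ block inside $B$. Each half has $6n_0$ frames of length
$$F_\ell=\max\{q_{\ell-1},\ \max_B|A(B)|\}.$$
Number the arms of $A(B)$ from 0. In round $t$ of a frame, arm number $(t+x)\bmod F_\ell$, if it exists, is *reserved* for color $x\in[q_{\ell-1}]$.

In each frame, the shared string gives every player an independent uniform color. During her half, an active player $i$ uses a frame if no other member of $\Gamma_i$ has her color. She then plays the arms reserved for that color. Active players idle at all other times. A settled player plays her arm unless it is reserved, in which case she idles.

**3) Communication.** Settled players idle during this phase. A message has $b=\lceil\log_2(K+1)\rceil$ bits and is sent as in [1], [5]. The receiver plays an agreed arm for $b$ rounds, and the sender joins her at the 1-bits. By default, the agreed arm is the one indexed by the receiver's rank.

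(a) The leaders run a binary search over multiples $\theta$ of $\Delta/4$, until exactly $N$ of their estimates are at least $\theta$. Each count is summed and broadcast along a binary tree. Each leader accepts her arms with estimates at least $\theta$ and applies $f_h$ to them.

(b) Each block now has leftover arms or leftover players. By prefix sums on the tree, the leaders number all leftover arms $1,2,\dots$, consecutively within blocks. They number the leftover players in the same way.

(c) There are $g_h$ message windows. In window $x\bmod g_h$, the leader holding leftover arm $x$ sends its index to the leader holding leftover player $x$. They use arm $x$ for this message.

(d) Every active non-leader plays the arm indexed by her rank for $q_h$ windows. Her leader uses one window for each other member of the leader's list, sending that member's final arm. Arm indices are nonzero, so the receiver recognizes her window.

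### B. Analysis of HLS

**Theorem 1.** *For every $C\ge0$ there is a depth $h$ for which HLS is $(T,W,C,\delta)$-efficient on all of $\mathcal I_\Delta$, with*
$$T=\tilde O\!\left(\frac{\lambda^2K}{N\Delta^2}\right),\qquad W=\tilde O\!\left(\frac{\lambda K}{\Delta^2}\right).$$

The proof uses one lemma for each phase.

**Lemma 1.** *Let $B$ be a level-$\ell$ block. Let $X^-\subseteq X^+\subseteq A(B)$ be independent of the preference orders, and put $d=|X^+\setminus X^-|$. With probability at least $1-e^{-L}$, the family $\{X:X^-\subseteq X\subseteq X^+\}$ determines all but at most*
$$(|B|-|X^+|)_++2d(\ell+1)(1+\ln K)+L$$
*players of $B$.*

**Lemma 2.** *With probability at least $1-\delta$, local learning has no collisions and all estimates are within $\Delta/16$ of the means. Each settled player $i$ holds $f_h^S(i)$. After stage $\ell$, each list has at most $q_\ell$ members and contains all active players of its block. Every level-$\ell$ block has $\big||S\cap A(B)|-|B|\big|\le g_\ell$. The phase lasts $\tilde O(2^hK/(N\Delta^2))$ rounds and loses $\tilde O(2^{h/2}K/\Delta^2)$ slots.*

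**Lemma 3.** *On the event of Lemma 2, the communication phase produces an optimal allocation in $\tilde O(2^{h/2})$ rounds. It uses at most $\kappa N2^{-h/2}$ collisions, for a fixed $\kappa=\tilde O(1)$.*

*Proof of Theorem 1.* Take the smallest $h<\bar h$ with $\kappa N2^{-h/2}\le C$, and take $h=\bar h$ if there is none. Then
$$2^{h/2}\le\min\{\sqrt{2N},\ \max(1,\sqrt2\,\kappa N/C)\}=\tilde O(\lambda).$$
If $h<\bar h$, Lemmas 2 and 3 give the result. If $h=\bar h$, then $g_h=0$, so $S$ is the only candidate set in the last stage. Everyone settles, and no collision occurs. ∎

By (1), the regret is also $\tilde O(\lambda K/\Delta^2)$. With a few more arms, idling can be avoided, which sharpens this bound.

**Corollary 1.** *Let $K\ge21NL$ and $\sigma=\max_k\mu_k-\min_k\mu_k$. A variant of HLS satisfies Theorem 1, never idles during local learning, and has regret $\tilde O(\lambda K\sigma/\Delta^2)$ with probability at least $1-\delta$.*

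*Proof.* By Chernoff's bound, every player has at least $5L$ home arms of each index parity, except with probability $2Ne^{-L}$. The union bound for Lemma 2 leaves room for this event. At most $2L+1$ of her home arms are top. Hence, after stage 0, her lowest-estimated home arm of each parity is not top.

Run each later frame twice, reserving only odd arms in one copy and only even arms in the other. A player who would idle plays her lowest-estimated home arm of the unreserved parity. Nobody else uses that arm. Each slot lost in learning now costs at most $\sigma$, and communication adds regret $\tilde O(\lambda N)$. ∎

## IV. A Matching Lower Bound

Call a Bernoulli arm *high*, *middle* or *low* if its mean is $\frac12+\Delta$, $\frac12$ or $\frac12-\Delta$, respectively.

**Theorem 2.** *Let $\delta\le\min\{1/4,N^{-1/2}\}$ and $\lambda'=\max\{1,\lambda/\ln N\}$. If a policy is $(T,W,C,\delta)$-efficient on every instance of $\mathcal I_\Delta$ made of high, middle and low arms, then*
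$$T\ge c\,\frac{\lambda'^2K}{N\Delta^2},\qquad W\ge c\,\frac{\lambda'K}{\Delta^2}.$$

The proof also applies if colliding players can exchange messages of any length, or if players rotate among the top arms after round $T$.

### A. The Hard Instances

We first record the bound that holds even for a central controller.

**Lemma 4.** *Under the hypotheses of Theorem 2, $W\ge cK/\Delta^2$ and $T\ge cK/(N\Delta^2)$.*

Put
$$r=\lceil200(C+\sqrt N)\rceil,\qquad \rho=r\lceil6\log_2N\rceil,\qquad n=\left\lfloor\frac{KN\ln N}{25600\,\rho^2\Delta^2}\right\rfloor.$$
If $\rho>N/8$, then $\lambda'=O(1)$ and Lemma 4 proves the theorem. So assume $\rho\le N/8$. This forces $N\ge9600^2$, hence $n\ge1$. It also gives $N/r\ge c\lambda$.

Fix a set $M$ of $r$ middle arms. Among the other $K'=K-r$ arms, a set $H$ is high and the rest are low. Under $\mathbb P_j$, the set $H$ is uniform among those of size $j$. Let $j_0=N-r$. Both $\mathbb P_{j_0}$ and $\mathbb P_N$ are supported on $\mathcal I_\Delta$. Under the first, all of $M$ must be occupied. Under the second, none of it may be.

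The *solo run* of player $i$ is what she would do, with the same tapes and random bits, if she were never told of a collision. It agrees with her real run until her first collision.

Fix all shared and private random bits, and consider one solo run. For $k\notin M$, let $\Lambda_k$ be the likelihood ratio, high against low, of the rewards seen so far on arm $k$. The likelihood ratio of her history under $\mathbb P_j$ against $\mathbb P_0$ is
$$\Phi_j=e_j(\Lambda)\Big/\binom{K'}{j},$$
where $e_j$ is the elementary symmetric polynomial of degree $j$. Newton's inequalities say that $\Phi_j^2\ge\Phi_{j-1}\Phi_{j+1}$, so $\ln\Phi_j$ is concave in $j$.

Call a pull of $k\notin M$ *doubtful* if $\Lambda_k<6$ just before it. Stop the solo run as soon as $\Phi_N<\Phi_{j_0}/2$, or $n$ doubtful pulls have been made, or round $T$ ends. Let $Z_i$ and $Y_i$ be the events that the first and second conditions, respectively, hold at stopping. Let $V_i\le n$ count her doubtful pulls of low arms up to then.

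**Lemma 5.** $\mathbb P_{j_0}(Z_i)\le1/N$.

**Lemma 6.** $\mathbb E_{j_0}V_i\ge n\,\mathbb P_{j_0}(Y_i)/13$.

### B. Proof of Theorem 2

We now average over the random bits. Let $O_i$ be the event that the unstopped solo run of $i$ plays an arm of $M$ in round $T+1$.

Call a player *exceptional* if she collides by round $T$ or loses slot $T+1$. Under both $\mathbb P_{j_0}$ and $\mathbb P_N$, the expected number of exceptional players is at most $C+\delta N\le r/200$. In round $T+1$, the other players follow their solo runs and occupy distinct top arms. Therefore
$$\sum_i\mathbb P_{j_0}(O_i)\ge r-\frac r{200},\qquad\sum_i\mathbb P_N(O_i)\le\frac r{200}.\tag{2}$$

Outside $Y_i\cup Z_i$, the solo run reaches round $T$ with $\Phi_N\ge\Phi_{j_0}/2$. Hence
$$\mathbb P_{j_0}\big(O_i\setminus(Y_i\cup Z_i)\big)\le2\,\mathbb P_N(O_i).$$
Together with (2) and Lemmas 5 and 6, this gives
$$\sum_i\mathbb P_{j_0}(Y_i)\ge r-\frac{3r}{200}-1\ge\frac r2,\qquad\sum_i\mathbb E_{j_0}V_i\ge\frac{nr}{26}.\tag{3}$$

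Some $Y_i$ thus has positive probability, so
$$T\ge n\ge c\,\frac{\lambda^2K}{N\Delta^2\ln N}.$$
In a successful run, the $V_i$ of the players who never collide sum to at most $W$. Consequently
$$\sum_i\mathbb E_{j_0}V_i\le W+n(C+\delta N)\le W+\frac{nr}{200}.$$
By (3), $W\ge nr/30\ge c\lambda K/(\Delta^2\ln N)$. Combining these bounds with Lemma 4 completes the proof. ∎

### C. Consequences for Regret

By (1), any high-probability regret bound under budget $C$ is at least $c\lambda'K/\Delta$. For fixed $\Delta$, the optimal regret is therefore $\lambda K$ up to logarithms. The hard instances have $\sigma=2\Delta$. So when $K\ge21NL$, Corollary 1 shows that $\lambda K/\Delta$ is the optimal order on instances with $\sigma\le2\Delta$.

In the no-communication model of [10], colliding players earn nothing but observe samples as if they were alone. No collision budget is imposed.

**Corollary 2.** *In that model, let $N$ exceed an absolute constant and let the horizon be $\tau\ge K/\Delta^2$. Every policy has expected regret at least $c\sqrt NK/(\Delta\ln N)$ on some instance of $\mathcal I_\Delta$, even if it knows $\Delta$.*

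*Proof.* Define $r,\rho,n$ with $C=0$. Draw $T+1$ uniformly from $[\tau]$, as part of the random bits. We may assume that the expected regret is at most $\sqrt NK/\Delta$ on all of $\mathcal I_\Delta$. By (1), round $T+1$ then has at most $\sqrt N\le r/200$ lost slots in expectation.

Solo runs equal real runs in this model, so (2) and (3) hold. Every pull counted by $V_i$ is a lost slot. The expected regret under $\mathbb P_{j_0}$ is thus at least $\Delta nr/26$. ∎

## V. The Case of an Unknown Gap

DLC needs no bound on the gap. Under a small collision budget, this feature has a polynomial cost.

**Theorem 3.** *Let $\delta\le1/20$ and $C\le N/20$. Suppose a policy is $(T,W,C,\delta)$-efficient on the Bernoulli instances of $\mathcal I_\Delta$. Put $\epsilon=\min\{\Delta,1/(20N(T+1))\}$. Suppose also that, on each Bernoulli instance with gap $\epsilon$, it has at most $C$ collisions and finitely many lost slots with probability at least $1-\delta$. Then*
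$$W\ge cNK/\Delta^2,\qquad T\ge cK/\Delta^2.$$

*Proof.* Let $n_1=\lfloor1/(4400\Delta^2)\rfloor$. We derive a contradiction from $W\le N(K-N)(n_1+1)/20$. The bound on $T$ then follows by taking $W=NT$.

*The runs.* In run 0, the arms of $[N]$ have mean $\frac12+\epsilon$ and the others have mean $\frac12-\Delta$. Choose $z\in[N]$ and $u\notin[N]$ independently and uniformly. Run $z$ lowers the mean of $z$ to $\frac12$. Run $zu$ also raises the mean of $u$ to $\frac12+\epsilon$. The first two instances lie in $\mathcal I_\Delta$. The third has gap $\epsilon$, and $z$ is not top in it.

All runs share their random bits and the tapes of unchanged arms. Couple the first $T$ entries of all tapes of $z$ so that they agree except with probability $NT\epsilon\le1/20$. For each player, maximally couple the first $n_1$ entries of her two tapes of $u$. The divergence per entry is at most $22\Delta^2$. By Pinsker's inequality, this coupling fails with probability at most $1/20$.

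*Players who miss $u$.* If run 0 is unsuccessful, let $\mathcal F$ be empty. Otherwise let $\mathcal F$ contain the players who never collide in run 0, pull $u$ at most $n_1$ times there, and whose coupling for $u$ succeeds. Then
$$\mathbb E|\mathcal F|\ge N-\delta N-C-\frac{W}{(K-N)(n_1+1)}-\frac N{20}\ge\frac{4N}5.$$

Define an auxiliary run $*$ in which $u$ is raised but $z$ is not lowered. In it, each player of $\mathcal F$ is forced to repeat her actions from run 0 until her first collision. All other decisions follow the policy. Let $\mathcal D$ be the players who collide in run $*$ before the round, if any, in which the collision count first exceeds $C$. Thus $|\mathcal D|\le C$.

Runs 0 and $*$ are independent of $z$. So with probability at least $4/5-1/20=3/4$, arm $z$ is the final arm in run 0 of some player $i_z\in\mathcal F\setminus\mathcal D$. With probability at least $3/4-1/10$, the coupling for $z$ also succeeds and run $z$ is successful. Work on this event.

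*Nobody finds $z$.* Runs 0 and $z$ have the same actions through round $T+1$. Both are successful, so they have the same actions forever. In run $zu$, a player of $\mathcal F$ receives the same feedback as in run $z$ until her first collision. Until then she repeats her actions from run 0.

We claim that runs $zu$ and $*$ have the same actions until the collision count exceeds $C$. Suppose they agree through some round, with at most $C$ collisions so far. Player $i_z$ has not collided, so she alone has played $z$ since round $T$. Everyone else therefore has identical feedback in the two runs and chooses the same next action. Player $i_z$ repeats her action from run 0 in both runs. This proves the claim.

Hence run $zu$ either exceeds the budget or leaves $i_z$ on a non-top arm forever. It fails with probability at least $13/20>\delta$, a contradiction. ∎

Unlike Theorem 2, this proof uses the requirement that players stay on fixed arms. The matching upper bounds combine familiar tools: the waiting step of [8] and epochs of communication as in [5].

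**Theorem 4.** *There are two policies that do not know $\Delta$ and are $(T,NT,C,\delta)$-efficient on every $\mathcal I_\Delta$. The first has $C=0$ and $T=\tilde O(K/\Delta^2)$. The second has $C=\tilde O(N)$ and $T=\tilde O(K/(N\Delta^2))$.*

*Proof.* In epoch $s$, each estimate uses $O(4^s\ln(Ks/\delta))$ samples. With probability at least $1-\delta$, all estimates in every epoch $s$ are then accurate to $\epsilon_s=2^{-s}$.

In the first policy, everyone samples every arm by cyclic hopping. A player stops when her empirical gap exceeds $4\epsilon_s$. Her top set is then correct, and the true gap exceeds $2\epsilon_s=8\epsilon_{s+2}$. So everyone stops by epoch $s+2$. Player $i$ idles for two epochs and then takes the $i$th top arm in index order. All players stop once $6\epsilon_s<\Delta$.

In the second policy, each player estimates her own set of at most $\lceil K/N\rceil$ arms. As in step (a), the players find the largest multiple $\theta$ of $\epsilon_s$ reached by at least $N$ estimates. They stop if exactly $N$ estimates reach $\theta-2\epsilon_s$. This certifies the top set, and it happens once $5\epsilon_s\le\Delta$. Each owner of a top arm keeps one. Steps (b) and (c), with $\lceil K/N\rceil$ windows, distribute the rest. Each epoch, and the final distribution, uses $\tilde O(N)$ collisions. ∎

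## VI. Conclusion

With a known gap, $C$ collisions make $N$ players faster than a single learner by a factor $\min\{N,1+C^2/N\}$, up to logarithms. The overhead in lost slots is the square root of the overhead in time. Without a known gap, settling on fixed arms admits no such gradual trade-off.

These bounds identify the polynomial dependence on the parameters, but not the optimal powers of the logarithms. It also remains open what the trade-off is without shared randomness, whether rotation helps when the gap is unknown, and how the optimal regret depends on $\Delta$ when the means are widely spread.

## VII. Appendix

**Proof of Lemma 1.** The matching rule scans pairs (player, arm) in an order that does not depend on $X$. It matches a pair when both are free, where a free arm is an unmatched arm of $X$.

For $X\subseteq X'$, two inclusions hold throughout the scan: arms free for $X$ are free for $X'$, and players free for $X'$ are free for $X$. Indeed, if a pair is matched only for $X$, its player is already matched for $X'$. If it is matched only for $X'$, its arm is not free for $X$. In every case both inclusions persist.

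Consider a block $B'\subseteq B$ while its level is processed, and put $d'=|(X^+\setminus X^-)\cap A(B')|$. Its number of free arms minus its number of free players equals $|X\cap A(B')|-|B'|$. By the inclusions, at most $d'$ of its arms are free for $X^+$ but not for $X^-$.

Call a turn *bad* if the player takes such an arm in the run for $X^+$. If $y\ge1$ arms of $A(B')$ are free for $X^+$, a turn is bad with conditional probability at most $d'/y$, since the preference order is fresh. The value of $y$ decreases whenever an arm is taken. Summing over turns, blocks and levels, the conditional probabilities total at most $d(\ell+1)(1+\ln K)$.

An indicator $I$ with conditional mean $p$ satisfies $\mathbb E e^I\le e^{2p}$. By Markov's inequality, there are at most $2d(\ell+1)(1+\ln K)+L$ bad turns, except with probability $e^{-L}$.

Suppose a player takes arm $a$ for $X^+$ in a turn that is not bad. For every intermediate $X$, she and $a$ are both free at that turn, and no arm she prefers is available. So she is determined. Finally, exactly $(|B|-|X^+|)_+$ players remain unmatched for $X^+$. ∎

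**Proof of Lemma 2.** We use the following events, each of which fails with probability at most $2e^{-L}$.

1. For each level-$\ell$ block, $\big||S\cap A(B)|-|B|\big|\le g_\ell$. This is Bernstein's inequality, and it holds trivially at level $\bar h$.
2. For each level-$\ell$ block, $|A(B)|\le3L2^\ell K/N$, again by Bernstein's inequality.
3. For each player, arm and stage, the first $n_0$ fresh samples have mean within $\Delta/16$ of the truth, by Hoeffding's inequality.
4. For each block, the conclusion of Lemma 1 holds for the smallest and largest members of $\mathcal X_B(\mu,\Delta/4)$, if that family is nonempty. It is a chain under inclusion and does not depend on the preferences.
5. For each player and stage $\ell\ge1$, if she is active with $i\in\Gamma_i$ and $|\Gamma_i|\le q_{\ell-1}$, she uses at least $n_0$ frames. She uses each of her $6n_0$ frames independently with probability at least $1/e$, so Hoeffding's inequality applies.

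There are at most $K^3$ events, so all hold with probability at least $1-\delta/2$.

We argue by induction on stages. Stage 0 is collision-free. Once the samples of a stage have been collected, any active $i,j\in B$ satisfy
$$S\cap A(B)\in\mathcal X_B(v^j,3\Delta/4)\subseteq\mathcal X_B(v^i,\Delta/2)\subseteq\mathcal X_B(\mu,\Delta/4).$$
The membership shows that a player who settles takes her arm under $f_h^S$. The first inclusion shows that every player who stays active belongs to $\Gamma_i$. The second inclusion and Lemma 1, with $d\le2g_\ell$, give $|\Gamma_i|\le q_\ell$.

In the next stage, players of one block who use the same frame therefore have different colors and play different arms. Different blocks have disjoint arms. Settled players hold distinct arms and avoid reserved ones. So that stage is also collision-free, and event 5 supplies its samples.

Stage $\ell$ lasts $\tilde O(2^\ell K/(N\Delta^2))$ rounds and has $\tilde O(N2^{-\ell/2})$ active players. They lose $\tilde O(2^{\ell/2}K/\Delta^2)$ slots in total. Each settled player loses at most $12n_0q_{\ell-1}=\tilde O(2^{\ell/2}/\Delta^2)$ slots. Summing over players and stages proves the bounds. ∎

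**Proof of Lemma 3.** The leaders' estimates of top arms exceed their other estimates by at least $7\Delta/8$. So step (a) finds a threshold after $O(\log(1/\Delta))$ counts, and it identifies $S$. With $s=\lceil N/2^h\rceil$ leaders, each count or prefix sum takes $O(\log s)$ windows and $O(s)$ messages.

Since $|S|=N$, leftover arms and leftover players are equally numerous. Each leader has leftovers of only one kind, with at most $g_h$ consecutive numbers. In step (c), she therefore handles at most one message per window, and simultaneous messages use different arms. Step (d) reaches every active player by Lemma 2.

In total there are $\tilde O(2^{h/2})$ windows and $\tilde O(s2^{h/2})$ messages. Each message costs at most $2b$ collisions. ∎

**Proof of Lemma 4.** Take $N-1$ high arms, one middle arm and $K-N$ low arms. Let $m=\lfloor8W/(K-N)\rfloor$. By averaging and Markov's inequality, some low arm $u$ satisfies the following with probability at least $1-\delta-1/8\ge5/8$: it is played at most $m$ times by round $T$, and is not played in round $T+1$.

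If $u$ is made high, the instance remains in $\mathcal I_\Delta$ and this event has probability at most $1/4$. The event depends on the rewards of $u$ only through the first $m$ that are observed. Pinsker's inequality gives $3/8\le\sqrt{11m\Delta^2}$, so $W\ge cK/\Delta^2$. Taking $W=NT$ gives the bound on $T$. ∎

**Proof of Lemma 5.** All laws below are those of the stopped history. Let $\mathbb Q_0$ and $\mathbb Q_1$ make the arms outside $M$ high independently, with respective probabilities
$$p_0=j_0/K',\qquad p_1=(j_0+2\rho)/K'.$$
Then $p_0\le1/2$ and $p_0\le p_1\le9p_0/7<2/3$.

*Step 1: $Z_i$ is rare under $\mathbb Q_1$.* On $Z_i$, concavity of $\ln\Phi_j$ gives
$$\Phi_j\le2^{-\rho/r}\Phi_{j_0}\le N^{-6}\Phi_{j_0}\qquad\text{for }j\ge j_0+\rho.$$
Thus $\mathbb P_j(Z_i)\le N^{-6}$ for these $j$. By Chernoff's bound, $\mathbb Q_1(|H|<j_0+\rho)\le e^{-\rho^2/(4N)}\le N^{-6}$. Hence $\mathbb Q_1(Z_i)\le2N^{-6}$.

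*Step 2: a second moment.* Write $x_k=\Lambda_k-1$. Then
$$\int\frac{(d\mathbb Q_0)^2}{d\mathbb Q_1}=\mathbb E_0\prod_{k\notin M}\frac{(1+p_0x_k)^2}{1+p_1x_k},\tag{4}$$
where $\mathbb E_0$ refers to $\mathbb P_0$, under which all these arms are low. Put
$$\alpha=2p_0-p_1\in[0,\tfrac12],\qquad\beta=\frac{2(p_1-p_0)^2}{p_1}\le\frac{16\rho^2}{KN}.$$
Let $\psi(x)=x^2$ for $x\le1$ and $\psi(x)=2x-1$ for $x\ge1$. For $x>-1$,
$$\frac{(1+p_0x)^2}{1+p_1x}=1+\alpha x+\frac{(p_1-p_0)^2x^2}{1+p_1x}\le G(x):=1+\alpha x+\beta\psi(x).$$
Here we used $1+p_1x\ge1/3\ge p_1/2$ for $x\le1$, and $1+p_1x\ge p_1x$ for $x\ge1$. Note that $G(0)=1$ and $G\ge1/2$.

Under $\mathbb P_0$, a pull of $k$ multiplies $\Lambda_k$ by a variable with mean 1, variance at most $22\Delta^2$, and values in $[1/3,3]$. If the pull is not doubtful, $x_k$ stays in the region where $G$ is affine, so the conditional mean of $G(x_k)$ is unchanged. If it is doubtful, then, because $\psi'$ is 2-Lipschitz, that mean increases by at most
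$$36\cdot22\,\beta\Delta^2\le1600\,\beta\Delta^2G(x_k).$$
Let $D_t$ count the doubtful pulls up to round $t$. It follows that $e^{-1600\beta\Delta^2D_t}\prod_kG(x_k)$ is a supermartingale. So (4) is at most $e^{1600\beta\Delta^2n}\le N$.

*Step 3: conditioning.* By Cauchy–Schwarz, $\mathbb Q_0(Z_i)\le\sqrt2N^{-5/2}$. Under $\mathbb Q_0$, the integer $j_0$ is both the mean and the mode of $|H|$. Markov's inequality gives $\mathbb Q_0(|H|<2j_0)\ge1/2$, so $\mathbb Q_0(|H|=j_0)\ge1/(4N)$. Therefore $\mathbb P_{j_0}(Z_i)\le4\sqrt2N^{-3/2}\le1/N$. ∎

**Proof of Lemma 6.** Before stopping, $\Phi_N\ge\Phi_{j_0}/2$. Concavity then gives $\Phi_{j_0+1}\ge\Phi_{j_0}/2$, and hence
$$\frac{e_{j_0+1}}{e_{j_0}}\ge\frac12\cdot\frac{K-N}{j_0+1}\ge\frac12.$$
Let $e'_j$ be the elementary symmetric polynomials with $\Lambda_k$ omitted. They too are log-concave in $j$, so
$$\frac{e_{j_0+1}}{e_{j_0}}=\frac{e'_{j_0+1}+\Lambda_ke'_{j_0}}{e'_{j_0}+\Lambda_ke'_{j_0-1}}\le\frac{e'_{j_0}}{e'_{j_0-1}}.$$
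Under $\mathbb P_{j_0}$, the posterior odds that $k$ is high equal $\Lambda_ke'_{j_0-1}/e'_{j_0}$. At a doubtful pull they are at most 12. Each doubtful pull is thus of a low arm with conditional probability at least $1/13$. Summing over rounds proves the lemma, since $Y_i$ entails $n$ doubtful pulls. ∎
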